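\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Fitted Policy Evaluation without Convexity:\\
Exact Convergence Factors and the Price of Supervised Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted $Q$-evaluation (FQE) reduces policy evaluation to a sequence of
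regressions. Without Bellman completeness, its guarantees rest on convexity
of the function class, and it can fail on a realizable nonconvex class even
with on-policy data. Bellman tournaments need no convexity, but they compare
all pairs of functions in the class. We determine how many loss
minimizations it takes to do the work of a tournament.
We propose \emph{relaxed FQE}, which on every realizable class reduces the
on-policy error by the factor $\rho=2\gamma/(1+\gamma^2)$ per regression,
where $\gamma$ is the discount factor. The same iteration solves any
contractive fixed-point equation in a Hilbert space, linear or not, by
projecting onto an arbitrary set that contains the solution.
We prove that this factor is optimal. With abundant independent transitions,
the minimax error after $T$ rounds of arbitrary supervised fits lies between
$\rho^T/6$ and $\sqrt2\rho^T$. With $H=1/(1-\gamma)$, accuracy $\varepsilon$
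therefore takes $\Theta(H^2\log(1/\varepsilon))$ supervised fits, a factor
$H$ more than FQE needs on a convex class.
If a loss may couple a state with its successor, the optimal factor improves
to exactly $\gamma$, and a fitted form of pairwise Bellman validation attains
it. Both algorithms satisfy off-policy finite-sample oracle inequalities
with estimated occupancy weights and misspecified classes.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

Many estimators for off-policy evaluation (OPE) use their function class in
only one way: they pass a loss to a learner and receive a minimizer. Fitted
$Q$-evaluation (FQE) is the standard example. If the class is closed under
the Bellman operator, each regression carries out one step of value
iteration, and about $H\log(1/\varepsilon)$ regressions give accuracy
$\varepsilon$, where $H:=1/(1-\gamma)$ \cite{MS08}. This completeness
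assumption can be dropped when the regressions are weighted by an occupancy
measure of the target policy, provided that the class is closed and convex
\cite{TVR97,vdLK26a}. Convexity excludes neural networks, trees, sparse
models and finite libraries. Without it, a projection can double the
distance to the truth, and the usual argument gives the factor $2\gamma$,
which is useless once $\gamma\ge1/2$.

Van der Laan, Syrgkanis and Kallus \cite{vdLSK26} recently showed that
convexity is not needed statistically. Under the same weighting, their
pairwise Bellman validation (PBV) satisfies an oracle inequality over any
finite class, because differences between candidates are adequate critics.
PBV, however, solves a minimax problem over all pairs of candidates. This is
practical for a short list, but not for a class that can be reached only by
training.

These two results leave a basic question open. Can the guarantee of a
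tournament be obtained by fitting, for every class and every discount
factor? If so, how many fits are needed, and does it matter which losses are
used?

\subsection{Contributions}

We answer these questions with matching upper and lower bounds, summarized
in Table~\ref{tab:summary}.

We first introduce \emph{relaxed FQE} (R-FQE). It averages past Bellman
targets and refits only a fixed fraction of its current estimate. Each step
is one least-squares regression. For any operator that contracts a Hilbert
norm by a factor $c<1$, and any class containing the fixed point, R-FQE
converges with factor
\[
\rho(c):=\frac{2c}{1+c^2}<1
\]
(Theorem~\ref{thm:hilbert}). For small $c$ this agrees to first order with
the familiar factor $2c$, but it never reaches one. The operator may be
nonlinear.

Our main result is that this factor cannot be improved
(Theorem~\ref{thm:lower}). The lower bound holds for on-policy evaluation
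and at every sample size. It covers all adaptive, randomized procedures whose
losses are sums of per-state terms, with arbitrary weights, pseudo-outcomes
and loss functions, and it allows many fits per round. Since
$1-\rho(\gamma)=(1-\gamma)^2/(1+\gamma^2)$, a black-box reduction of policy
evaluation to supervised learning needs a number of rounds that is quadratic
in the horizon.

We then show that the second factor of $H$ is due to the form of supervised
losses. Our \emph{fitted PBV} (F-PBV) minimizes a signed PBV score against a
single moving comparator, plus a momentum term. Each step is a least-squares
problem in the values at a state and at its successor. The method converges
with factor arbitrarily close to $\gamma$, and no sequence of losses of any
form has a smaller factor.

Both algorithms come with finite-sample oracle inequalities that allow
off-policy data, temporal dependence, estimated weights and misspecification
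(Theorems~\ref{thm:rfqe} and~\ref{thm:fpbv}).

\begin{table}[h]
\centering\small
\caption{On-policy evaluation from independent transitions under
realizability alone. The first row is the known upper bound for FQE. The
other two rows are Corollary~\ref{cor:exact}.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Class & Losses & Factor per fit & Fits for accuracy $\varepsilon$\\
\midrule
Closed and convex & Supervised & at most $\gamma$ & $O(H\log(1/\varepsilon))$\\
Arbitrary & Supervised & exactly $2\gamma/(1+\gamma^2)$ & $\Theta(H^2\log(1/\varepsilon))$\\
Arbitrary & Unrestricted & exactly $\gamma$ & $\Theta(H\log(1/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\noindent\textbf{Bellman tournaments.}
BVFT \cite{XJ21}, LSTD-Tournament \cite{Liu25} and PBV \cite{vdLSK26} avoid
completeness by testing candidates in pairs. PBV is our starting point. We
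take from it the use of differences as critics, the Bellman quadratic form
as a penalty, and the treatment of weight error in Hellinger distance. These
works study statistical error. We study the number of optimization problems
that must be solved over the class.

\medskip
\noindent\textbf{Fitting over nonconvex classes.}
On-policy TD learning can diverge on a nonlinear class \cite{TVR97}, and
known convergence results use reversibility or special parametrizations
\cite{Oll18,BB20}. The analysis of occupancy-weighted FQE assumes a closed
convex class \cite{vdLK26a}. So does the surrogate-loss method of D'Orazio et
al.\ \cite{DOr24} for monotone variational inequalities, who leave the
removal of convexity open. The factor $2$ lost by a nonconvex projection is
well known in linear inverse problems \cite{ORS18}.

The ingredients of our algorithms have precedents. The fitting step of R-FQE
is a relaxed greedy step \cite{Jon92,BCDD08}, and leaving the class to
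overcome nonconvexity is the idea of the star algorithm \cite{Aud07}.
Boosting and averaged targets have each been used in value iteration
\cite{Tos17,ABS17}. F-PBV uses the Dirichlet form of the chain \cite{Oll18}
and its separation from the antisymmetric part, as in solvers for
nonsymmetric linear systems \cite{Wid78}. Its update can be read as
averaging with a complex step size, in the spirit of complex momentum
\cite{Lor22}.

\medskip
\noindent\textbf{Lower bounds.}
Sample-complexity lower bounds under realizability \cite{FKSX22,JRSW24}
exploit distribution shift. Our main hard instances have no shift, and a
tournament solves them with polynomially many samples. We do borrow from
those works the use of a state space so large that no state recurs. The
lower bound of \cite{GG23} for value iteration concerns methods that stay in
the span of past Bellman updates. Our construction reveals one level of
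information per round, as in the resisting oracles of \cite{NY83}. Matching
a method to a worst-case Gram matrix follows the performance-estimation and
robust-control approaches to algorithm design \cite{DT20,LRP16}.

\section{OPE setup}
\subsection{MDP, data and weighting}

We use the notation of \cite{vdLSK26}. Let $X=(S,A)$ be a state--action pair,
$r(x):=\E[R\mid X=x]$ the mean reward, and $P_\pi$ the state--action
transition operator of a target policy $\pi$. For $\gamma\in(0,1)$, the
function $Q^\pi$ is the bounded fixed point of $\cB_\pi Q:=r+\gamma P_\pi Q$.

We observe transitions $(X_i,R_i,S_i')_{i=1}^n$. The $X_i$ form a stationary
Markov chain with marginal $\nu$, and, given the past and $X_i$, the pair
$(R_i,S_i')$ follows the MDP at $X_i$. Independent transitions are a special
case. We draw $A_i'\sim\pi(\cdot\mid S_i')$ and write $X_i':=(S_i',A_i')$. We
also have independent draws $X_{0,1},\ldots,X_{0,n}$ from an initial
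distribution $d_0$. The average over $i$ is denoted by $\Pn$.

Errors are measured under a probability distribution $\mu=w\nu$ such that
\begin{equation}
\mu=(1-\alpha)d_0+\alpha\,\mu P_\pi
\qquad\text{for some }\alpha\in[\gamma,1].
\label{eq:flow}
\end{equation}
The choice $\alpha=\gamma$ gives the discounted occupancy, and $\alpha=1$
gives a stationary distribution of $\pi$. We call the data \emph{on-policy}
if $\alpha=1$ and $\mu=\nu$. Write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. By
\eqref{eq:flow} and Jensen's inequality, $\cB_\pi$ contracts this norm by the
factor
\[
c:=\gamma/\sqrt\alpha\le\sqrt\gamma .
\]
Define the Bellman form and its energy by
\begin{equation}
a(f,g):=\langle f,(I-\gamma P_\pi)g\rangle,\qquad
\cE(f):=a(f,f),\qquad\text{so that}\qquad
\frac{\|f\|^2}{2H}\le\cE(f)\le2\|f\|^2 .
\label{eq:energy}
\end{equation}
Since $\cE(Q^\pi)=\langle Q^\pi,r\rangle$, the usual scaling $|r|\le1-\gamma$
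implies $H\cE(Q^\pi)\le1$. For on-policy data, this last inequality implies
$\|Q^\pi\|\le1$.

\subsection{Access to the class through losses}
\label{sec:access}

Let $\cQ$ be a class of state--action functions. A \emph{loss} is a
measurable real-valued function $S$ of $Q$. A \emph{fit} returns a minimizer
of $S$ over $\cQ$, with ties resolved by a fixed ordering of the class. We
assume that the minimizers used below exist. A loss is \emph{supervised} if
\[
S(Q)=\sum_j\ell_j\{Q(x_j)\}
\]
for finitely many points $x_j$ and arbitrary measurable
$\ell_j:\mathbb R\to\mathbb R$. This includes weighted regression and
classification with any labels, at current, next or synthetic states. The
squared TD error $\Pn\{Q(X)-R-\gamma Q(X')\}^2$ is not supervised in general,
since each term involves $Q$ at two points.

A \emph{$T$-round procedure} makes $L$ fits in each of $T$ rounds and has no
other access to $\cQ$. Its losses may depend measurably on the data, on
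private randomness, and on all functions returned in earlier rounds, which
it may evaluate anywhere. Its output may be any function. Our algorithms use
$L=1$.

\section{Motivation and key ideas for fitting without convexity}
\subsection{Existing approaches}

At the population level, FQE sets $Q_t$ to a point of $\cQ$ nearest to
$\cB_\pi Q_{t-1}$. If $Q^\pi\in\cQ$, then $Q_t$ is at least as close to this
target as $Q^\pi$ is, so $\|Q_t-Q^\pi\|\le2c\|Q_{t-1}-Q^\pi\|$. Convexity
removes the factor $2$. Without convexity the threshold $c=1/2$ is real. Take
one state, one action, zero reward and $\cQ=\{0,1\}$. For $\gamma>1/2$, FQE
started at $1$ stays there forever.

One could instead minimize the squared TD error, but this is biased when
transitions are stochastic \cite{Bai95}. PBV avoids both failures through the
moments $\langle Q-Q',Q-\cB_\pi Q\rangle$, at the cost of an inner
maximization over $Q'\in\cQ$.

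\subsection{Key ideas}

The first idea is that FQE discards useful information after each
regression, namely the part of the target that the class failed to fit. We
keep that part by averaging the targets, and we average the fitted functions
at the same speed. Set
\begin{equation}
\eta:=\frac{1-c^2}{1+c^2},\qquad\beta:=1-\eta,
\label{eq:steps}
\end{equation}
start from $m_0=U_0$, and iterate
\begin{equation}
m_t=\beta m_{t-1}+\eta\,\cB U_{t-1},\quad
Q_t\in\argmin_{Q\in\cQ}\|\beta U_{t-1}+\eta Q-m_t\|,\quad
U_t=\beta U_{t-1}+\eta Q_t .
\label{eq:relaxed}
\end{equation}
The fitting error $\|U_t-m_t\|$ and the target error $\|m_t-Q^\star\|$, where
$Q^\star$ is the fixed point of $\cB$, can each increase. The sum of their
squares contracts.

\begin{theorem}[Fixed-point iteration over an arbitrary set]
\label{thm:hilbert}
Let $\mathcal D$ be a convex subset of a real Hilbert space $\mathcal H$, let
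$Q^\star\in\cQ\subseteq\mathcal D$, and let $U_0\in\mathcal D$. Suppose that
$\cB:\mathcal D\to\mathcal H$ satisfies $\|\cB U-Q^\star\|\le c\|U-Q^\star\|$
for all $U\in\mathcal D$, where $c\in(0,1)$. Then the iteration
\eqref{eq:relaxed} satisfies, for every $T\ge0$,
\[
\|U_T-Q^\star\|\le\sqrt2\left(\frac{2c}{1+c^2}\right)^T\|U_0-Q^\star\|.
\]
\end{theorem}

The theorem applies to optimal stopping, whose Bellman operator is a
nonlinear $L^2$ contraction \cite{TVR99}. It also applies to $\cB=I-sF$ for
any Lipschitz, strongly monotone operator $F$ with a zero in $\cQ$, when
$s>0$ is small enough.

The second idea is to place the symmetric part of the Bellman form inside
the loss. If $a$ were symmetric, $Q^\pi$ would minimize the estimable
quantity $\cE(Q)-2\langle Q,r\rangle$, and one fit would suffice. Only the
antisymmetric part has to be handled by iteration. Measured by the energy,
that part has size at most $c/\sqrt{1-c^2}$, which is of order $\sqrt H$. A
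supervised loss cannot exploit this, because it cannot contain the term
$\langle Q,P_\pi Q\rangle$.

The third idea gives the lower bounds. In a very large state space, a loss
can recognize a function only through its joint distribution with the
rewards and with the functions already returned. We build decoys such that
the $t$-th decoy and the truth have the same joint law with the rewards and
the first $t-1$ decoys. These requirements prescribe a covariance matrix, and
positive semidefiniteness limits how slowly the decoys can approach the
truth. Against supervised losses, a decoy need not reproduce the correlation
between $Q^\pi(X)$ and $Q^\pi(X')$. This one degree of freedom changes the
factor from $\gamma$ to $\rho(\gamma)$.

\section{Fitted evaluation algorithms}

Both algorithms use an estimate $\widehat w$ of $w$, obtained for instance as
in \cite{vdLK26b,vdLSK26}. For on-policy data we take $\widehat w\equiv1$.
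A damping parameter $\kappa\in(0,1/2]$ trades speed against sensitivity to
noise, and $\kappa=1/2$ gives the optimal order in $H$ for the number of
fits. The same sample is used in every round.

\subsection{Relaxed FQE}

Algorithm~\ref{alg:rfqe} is the empirical form of \eqref{eq:relaxed}, with a
small proximal term.

\begin{algorithm}[h]
\caption{Relaxed FQE}
\label{alg:rfqe}
\begin{algorithmic}[1]
\State Take $\eta,\beta$ from \eqref{eq:steps}. Set $\lambda:=\kappa\eta^2/4$,
$U_0:=0$ and $y_{0,i}:=0$.
\For{$t=1,\ldots,T$}
\State $y_{t,i}:=\beta y_{t-1,i}+\eta\{R_i+\gamma U_{t-1}(X_i')\}$ for $i\le n$.
\State $Q_t\in\argmin_{Q\in\cQ}\Pn\widehat w(X)
\big[\{\beta U_{t-1}(X)+\eta Q(X)-y_t\}^2+\lambda\{Q(X)-U_{t-1}(X)\}^2\big]$.
\State $U_t:=\beta U_{t-1}+\eta Q_t$.
\EndFor
\State \Return $U_T$.
\end{algorithmic}
\end{algorithm}

Completing the square shows that each fit is a weighted regression on $X$ of
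the pseudo-outcome $U_{t-1}(X)+\{y_t-U_{t-1}(X)\}/\{\eta(1+\kappa/4)\}$.

\subsection{Fitted PBV}

Using \eqref{eq:flow} to rewrite half of $\langle f,g\rangle$ leads to the
following estimate of $a(f,g)$:
\begin{equation}
\widehat a(f,g):=\Pn\Big[\widehat w(X)\Big\{\tfrac12(fg)(X)+\tfrac\alpha2(fg)(X')
-\gamma f(X)g(X')\Big\}+\tfrac{1-\alpha}2(fg)(X_0)\Big].
\label{eq:ahat}
\end{equation}
Its quadratic form is a sum of squares on every sample:
\begin{equation}
\|f\|_n^2:=\widehat a(f,f)=\tfrac12\Pn\big[\widehat w(X)e_f+(1-\alpha)f(X_0)^2\big],
\quad e_f:=\{f(X)-\gamma f(X')\}^2+(\alpha-\gamma^2)f(X')^2 .
\label{eq:emp-energy}
\end{equation}
The Bellman moment of $Q$ against a critic $f$ is estimated by
$\widehat M(f,Q):=\widehat a(f,Q)-\Pn[\widehat w(X)f(X)R]$. For a comparator
$U$ and a momentum function $G$, define
\begin{equation}
\widehat S(Q;U,G):=2\widehat M(Q-U,Q)-(1-\kappa^2/2)\|Q-U\|_n^2
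+\widehat a(G,Q)+\widehat a(Q,G).
\label{eq:fpbv-loss}
\end{equation}
The first two terms are a signed, penalized PBV score of $Q$ against $U$. The
quadratic part of \eqref{eq:fpbv-loss} is $(1+\kappa^2/2)\|Q\|_n^2$. By
\eqref{eq:emp-energy}, minimizing it amounts to a squared TD fit with
modified rewards and ridge terms. Algorithm~\ref{alg:fpbv} makes $T+1$ fits.

\begin{algorithm}[h]
\caption{Fitted PBV}
\label{alg:fpbv}
\begin{algorithmic}[1]
\State Set $\theta:=(1-\kappa)(1-c^2)$ and $U_0:=G_0:=0$.
\For{$t=1,\ldots,T$}
\State $Q_t\in\argmin_{Q\in\cQ}\widehat S(Q;U_{t-1},G_{t-1})$.
\State $U_t:=(1-\theta)U_{t-1}+\theta(Q_t+G_{t-1})$ and $G_t:=G_{t-1}+Q_t-U_t$.
\EndFor
\State \Return $\widehat Q_T\in\argmin_{Q\in\cQ}\|Q-U_T\|_n$.
\end{algorithmic}
\end{algorithm}

\section{Finite-sample guarantees}

We impose three conditions. None concerns convexity or completeness.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*]
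\item\label{c:gap} \textit{Mixing.} The transition operator $P_b$ of $(X_i)$
satisfies $\|P_bf\|_{2,\nu}\le(1-g_b)\|f\|_{2,\nu}$ for all centered
$f\in L^2(\nu)$, where $g_b\in(0,1]$.
\item\label{c:class} \textit{Bounded class.} We have $|R|\le B$ and
$|Q|\le B$ for all $Q\in\cQ$. There are $K$ members of $\cQ$ that cover it in
supremum norm at radius $B/n$.
\item\label{c:weights} \textit{Fitted weights.} The function $\widehat w$ is
fitted on independent data, on which we condition, and
$0\le\widehat w\le W$ for some $W\ge1$.
\end{enumerate}
Fix any $Q^\circ\in\cQ$, for example a best approximation of $Q^\pi$, and any
$\delta\in(0,1)$. Set
\[
\epsilon_{\cQ}:=\|Q^\circ-Q^\pi\|,\qquad
s_n:=\big\|\sqrt{\widehat w}-\sqrt w\big\|_{2,\nu}
+\sqrt{\frac{W\log(2K/\delta)}{ng_b}} .
\]
Throughout, $C$ denotes a universal constant that may change between
occurrences.

\subsection{Relaxed FQE}

\begin{theorem}[R-FQE oracle guarantee]
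\label{thm:rfqe}
Suppose Conditions~\ref{c:gap}--\ref{c:weights} hold, and define
$\rho_\kappa\in(0,1)$ by $1-\rho_\kappa^2=(1-\kappa)\{1-\rho(c)^2\}$. With
probability at least $1-\delta$, Algorithm~\ref{alg:rfqe} satisfies, for all
$T$,
\[
\|U_T-Q^\pi\|\le\sqrt2\,\rho_\kappa^T\|Q^\pi\|
+CH\big(\epsilon_{\cQ}+\kappa^{-1/2}Bs_n\big).
\]
\end{theorem}

The approximation term has the same order as in the bound for
occupancy-weighted FQE on convex classes \cite{vdLK26a}. The statistical term
does not grow with $T$, although $U_T$ combines $T$ members of the class.

\subsection{Fitted PBV}

\begin{theorem}[F-PBV oracle guarantee]
\label{thm:fpbv}
Suppose Conditions~\ref{c:gap}--\ref{c:weights} hold, and define
$c_\kappa\in(0,1)$ by $1-c_\kappa^2=(1-\kappa)^2(1-c^2)$. With probability at
least $1-\delta$, Algorithm~\ref{alg:fpbv} satisfies, for all $T$,
\[
\|\widehat Q_T-Q^\pi\|\le3\kappa^{-1/2}c_\kappa^T\sqrt{H\cE(Q^\pi)}
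+C\kappa^{-3/2}\big(\sqrt H\,\epsilon_{\cQ}+HBs_n\big).
\]
\end{theorem}

For $\kappa=1/2$, the approximation and sampling terms have the same horizon
dependence as those of importance-weighted PBV \cite{vdLSK26}. The weight
error is multiplied by $H$ here and by $\sqrt H$ there. In exchange,
$O(H\log n)$ fits replace the comparison of all pairs.

\section{Lower bounds and exact convergence factors}

Call an instance \emph{standard} if it has finitely many states and actions,
the transitions are independent and on-policy, $\cQ$ is finite and contains
$Q^\pi$, and $H\cE(Q^\pi)\le1$. Define
\[
q_\star(\gamma):=
\begin{cases}
2\gamma/(1+\gamma^2)&\text{for procedures that use only supervised losses},\\
\gamma&\text{for unrestricted procedures}.
\end{cases}
\]

\begin{theorem}[Lower bound for fitting procedures]
\label{thm:lower}
Let $\gamma\in(0,1)$ and $T,L,n\ge1$. For every $T$-round procedure with $L$
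fits per round, there is a standard instance on which its output
$\widehat Q$ satisfies
\[
\|\widehat Q-Q^\pi\|>q_\star^T/6
\]
with probability at least $0.97$. In this instance
$\log|\cQ|\le CHT^3q_\star^{-2T}\log(2LT)$, and the rewards and members of
$\cQ$ are bounded by a number $B$ with $B^2\le CHT^2q_\star^{-2T}\log(2n)$.
\end{theorem}

The bound on the class size does not depend on $n$. When
$q_\star^T\ge\varepsilon$, both size bounds are polynomial in $H/\varepsilon$,
up to the factors $\log(2L)$ and $\log(2n)$. By Theorem~\ref{thm:rfqe}, these
instances can therefore be learned from polynomially many samples, given
enough fits. In the instance for supervised losses, $Q^\pi$ even has zero TD
error on every transition.

To compare the bounds, fix $L$. Let $e_{T,n}$ be the infimum of the errors
that some $T$-round procedure guarantees, with probability at least $1/2$, on
every standard instance with $|\cQ|\le n$ and $B\le\log n$. Let
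$e_T:=\limsup_{n\to\infty}e_{T,n}$. We write $e_T^{\mathrm{sup}}$ for
supervised losses and $e_T^{\mathrm{all}}$ for unrestricted losses.

\begin{corollary}[Exact convergence factors]
\label{cor:exact}
For every $\gamma\in(0,1)$,
\[
\frac16\left(\frac{2\gamma}{1+\gamma^2}\right)^T\le e_T^{\mathrm{sup}}
\le\sqrt2\left(\frac{2\gamma}{1+\gamma^2}\right)^T\quad(T\ge1),
\qquad
\lim_{T\to\infty}\big(e_T^{\mathrm{all}}\big)^{1/T}=\gamma .
\]
For $\gamma\ge1/2$ and $\varepsilon\le1/12$, the least $T$ with
$e_T\le\varepsilon$ is $\Theta(H^2\log(1/\varepsilon))$ for supervised losses
and $\Theta(H\log(1/\varepsilon))$ for unrestricted losses, with universal
constants.
\end{corollary}

Long on-policy trajectories escape these bounds, because one can regress on
observed returns. Off-policy trajectories do not, up to logarithmic factors,
even when the ratio is known and bounded.

\begin{corollary}[Logged trajectories]
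\label{cor:trajectory}
Let $m:=\lceil\log_2(16n)\rceil$. For every $T$-round procedure, there is a
finite two-action MDP and a finite class with the following properties. The
data are one stationary trajectory of the uniform policy, with $g_b\ge1/4$.
We have $\alpha=1$, a known ratio $w\le2$, $\min_{Q\in\cQ}\|Q-Q^\pi\|=0$ and
$H\cE(Q^\pi)\le1$. The size bounds of Theorem~\ref{thm:lower} hold with
$\gamma^m$ in place of $\gamma$. With probability at least $0.9$,
\[
\|\widehat Q-Q^\pi\|>\gamma^m\,q_\star(\gamma^m)^T/6 .
\]
\end{corollary}

For $\gamma\ge1/2$, $m\le H$ and $\varepsilon\le1/48$, accuracy $\varepsilon$
thus requires $\Omega\{(H/m)^2\log(1/\varepsilon)\}$ rounds of supervised
fits.

\section{Discussion}

Under occupancy weighting, fitted evaluation needs neither Bellman
completeness nor convexity. With supervised losses, removing convexity turns
the on-policy factor $\gamma$ into exactly $2\gamma/(1+\gamma^2)$. Losses
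that couple consecutive states restore the factor $\gamma$ and can do no
better. The squared TD error, which is biased as an objective, is thus the
right quadratic term for an iteration.

Our results count fits, and they do not bound the time needed for one fit.
The upper-bound proofs use only that each returned function has loss no
larger than that of $Q^\circ$. The lower bounds treat the class as a black
box, so they do not restrict methods that exploit a particular
parametrization. We have proved optimality for $\alpha=1$ only. For nonlinear
operators, we do not know whether unrestricted losses can improve on the
factor in Theorem~\ref{thm:hilbert}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Shared concentration bounds}

Let $\E_\mu$ and $\|\cdot\|_{2,\mu}$ refer to a transition $(X,R,X')$ with
$X\sim\mu$. We use part~(i) of the trajectory Bernstein lemma of
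\cite{vdLSK26}, in the following form. Suppose Condition~\ref{c:gap} holds,
and let $\phi$ be a fixed function of a transition with $|\phi|\le D$ and
$\E_\nu\phi^2\le v^2$. Then, for $u\ge1$, with probability at least
$1-6e^{-u}$,
\begin{equation}
|\Pn\phi-\E_\nu\phi|\le C\big\{v\sqrt{u/(ng_b)}+Du/(ng_b)\big\}.
\label{eq:bernstein}
\end{equation}

\begin{lemma}[Uniform moment deviations]
\label{lem:conc}
Under Conditions~\ref{c:gap}--\ref{c:weights}, with probability at least
$1-\delta$, the following hold for all $f\in(\cQ\cup\{0\})-Q^\circ$ and
$g\in\cQ$.
\begin{enumerate}[label=(\roman*)]
\item If $\psi$ is one of $(fg)(X)$, $f(X)g(X')$, $f(X)R$ and $\alpha(fg)(X')$,
then
\[
|\Pn[\widehat w\psi]-\E_\mu\psi|\le C(Bs_n\|f\|+B^2s_n^2).
\]
The same bound holds for $(1-\alpha)|\Pn(fg)(X_0)-\E_{d_0}fg|$.
\item $\big|\|f\|_n-\sqrt{\cE(f)}\big|\le CBs_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
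Put $z:=\sqrt{\widehat w}-\sqrt w$ and fix $\psi$ with $|\psi|\le16B^2$. Since
$\widehat w-w=2\sqrt w\,z+z^2$ and $\widehat w^2\le W\widehat w$,
\begin{align*}
|\E_\nu[\widehat w\psi]-\E_\mu\psi|&\le2\|z\|_{2,\nu}\|\psi\|_{2,\mu}+16B^2\|z\|_{2,\nu}^2,\\
\|\widehat w\psi\|_{2,\nu}&\le\sqrt W\big(\|\psi\|_{2,\mu}+16B^2\|z\|_{2,\nu}\big).
\end{align*}
Applying \eqref{eq:bernstein} with $u=C\log(2K/\delta)$ gives
\begin{equation}
|\Pn[\widehat w\psi]-\E_\mu\psi|\le C\big(s_n\|\psi\|_{2,\mu}+B^2s_n^2\big).
\label{eq:basic-dev}
\end{equation}
Bernstein's inequality gives the analogous bound, with $\|\cdot\|_{2,d_0}$,
for functions of $X_0$. Take a union bound over $f$ and $g$ formed from the
cover, and over the four functions in (i), $e_f$, $(fg)(X_0)$ and $f(X_0)^2$.
Passing from the cover to $\cQ$ changes each of these functions uniformly by
at most $CB^2/n$. Because $W/n\le Cs_n^2$ and $1/n\le Cs_n$, the bounds extend
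to the whole class.

By \eqref{eq:flow}, $\alpha\E_\mu f(X')^2+(1-\alpha)\E_{d_0}f^2=\|f\|^2$.
Hence each $\psi$ in (i) has $\|\psi\|_{2,\mu}\le B\|f\|$, and
$(1-\alpha)\|fg\|_{2,d_0}\le B\|f\|$. This proves (i).

The same identity gives $2\cE(f)=\E_\mu e_f+(1-\alpha)\E_{d_0}f^2$. Since
$0\le e_f\le16B^2$ and $f^2\le4B^2$, both $\|e_f\|_{2,\mu}$ and
$(1-\alpha)\|f^2\|_{2,d_0}$ are at most $CB\sqrt{\cE(f)}$. Thus
$x:=\|f\|_n$ and $y:=\sqrt{\cE(f)}$ satisfy $|x^2-y^2|\le vy+v^2$ with
$v=CBs_n$. If $y\ge v$, dividing by $x+y\ge y$ gives $|x-y|\le2v$. If $y<v$,
then $x\le\sqrt3v$. This proves (ii).
\end{proof}

\section{Proofs for relaxed FQE}

Write $\rho=\rho(c)$. From \eqref{eq:steps}, we have $\beta=c\rho$,
$2\eta c=(1-c^2)\rho$ and $\eta^2=1-\rho^2$.

\subsection{Population contraction}

\begin{lemma}[Two-vector inequality]
\label{lem:two}
If $p,q,v$ lie in a Hilbert space and $\|v\|\le c\|p+q\|$, then
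\[
\|\beta p-\eta v\|^2+\|\beta q+\eta v\|^2\le\rho^2(\|p\|^2+\|q\|^2).
\]
\end{lemma}

\begin{proof}
Let $x:=\|p+q\|$ and $y:=\|q-p\|$. By the parallelogram law, twice the right
side is $\rho^2(x^2+y^2)$, and twice the left side is
\[
\beta^2x^2+\|\beta(q-p)+2\eta v\|^2
\le\rho^2\big[c^2x^2+\{cy+(1-c^2)x\}^2\big]
=\rho^2\big[x^2+y^2-(1-c^2)(y-cx)^2\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Each $U_t$ lies in $\mathcal D$ by convexity. Put $p_t:=U_t-m_t$,
$q_t:=m_t-Q^\star$ and $v:=\cB U_{t-1}-Q^\star$. Then
$\|v\|\le c\|p_{t-1}+q_{t-1}\|$ and $q_t=\beta q_{t-1}+\eta v$. Since
$Q^\star\in\cQ$,
\[
\|p_t\|\le\|\beta U_{t-1}+\eta Q^\star-m_t\|=\|\beta p_{t-1}-\eta v\|.
\]
By Lemma~\ref{lem:two}, $\|p_t\|^2+\|q_t\|^2$ contracts by the factor $\rho^2$
at every step. Its initial value is $\|U_0-Q^\star\|^2$, and
$\|U_T-Q^\star\|^2\le2(\|p_T\|^2+\|q_T\|^2)$.
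\end{proof}

\subsection{Finite-sample oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:rfqe}]
Work on the event of Lemma~\ref{lem:conc}. Define $m_0:=0$ and
$m_t:=\beta m_{t-1}+\eta\cB_\pi U_{t-1}$. Fix $t$, write $U=U_{t-1}$, and let
\[
S(Q):=\|\beta U+\eta Q-m_t\|^2+\lambda\|Q-U\|^2 .
\]

\emph{Empirical comparison.} With $f=Q-Q^\circ$, the empirical loss at $Q$
minus that at $Q^\circ$ is $\Pn[\widehat w(X)f(X)J]$, where
\[
J:=\eta\{2\beta U(X)+\eta(Q+Q^\circ)(X)-2y_t\}+\lambda(Q+Q^\circ-2U)(X).
\]
Every $U_s$ is a convex combination of members of $\cQ\cup\{0\}$. Hence $J$
is a linear combination of $R$ and of terms $g(X)$ and $g(X')$ with
$g\in\cQ$, and its absolute coefficients sum to at most
$6\eta+4\lambda\le7\eta$. Replacing each weighted average by its expectation
under $\mu$ gives $S(Q)-S(Q^\circ)$. By Lemma~\ref{lem:conc}(i) and the
optimality of $Q_t$, with $z:=CBs_n$,
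\begin{equation}
S(Q_t)-S(Q^\circ)\le\eta\big(z\|Q_t-Q^\circ\|+z^2\big)
\le\lambda\|Q_t-U\|^2+\lambda\|U-Q^\circ\|^2+3z^2/\kappa .
\label{eq:rfqe-compare}
\end{equation}
The second step uses the triangle inequality, Young's inequality and
$\eta^2/(2\lambda)=2/\kappa$.

\emph{Recursion.} Put $p_t:=U_t-m_t$, $q_t:=m_t-Q^\circ$,
$x_t^2:=\|p_t\|^2+\|q_t\|^2$ and $v:=\cB_\pi U-Q^\circ$. Since
$\|U-Q^\circ\|^2\le2x_{t-1}^2$, inequality \eqref{eq:rfqe-compare} gives
\[
x_t^2\le\|\beta p_{t-1}-\eta v\|^2+\|\beta q_{t-1}+\eta v\|^2
+4\lambda x_{t-1}^2+3z^2/\kappa .
\]
The vector $v$ is the sum of $\cB_\pi U-\cB_\pi Q^\circ$, to which
Lemma~\ref{lem:two} applies, and $\cB_\pi Q^\circ-Q^\circ$, which has norm at
most $2\epsilon_{\cQ}$. Using $\rho^2+4\lambda=\rho_\kappa^2$, we obtain
\[
x_t^2\le(\rho_\kappa x_{t-1}+3\eta\epsilon_{\cQ})^2+3z^2/\kappa .
\]
Let $F\ge0$ solve $F^2=\rho_\kappa^2F^2+3z^2/\kappa$. If $x_{t-1}\le A+F$ with
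$A\ge0$, the triangle inequality in $\mathbb R^2$ gives
$x_t\le\rho_\kappa A+3\eta\epsilon_{\cQ}+F$. Therefore
\[
x_T\le\rho_\kappa^T\|Q^\circ\|+\frac{3\eta\epsilon_{\cQ}}{1-\rho_\kappa}+F .
\]
Now $1-\rho_\kappa^2\ge\eta^2/2$ and $1/\eta\le2H$, so the last two terms are
at most $CH(\epsilon_{\cQ}+z/\sqrt\kappa)$. The result follows from
$\|U_T-Q^\pi\|\le\sqrt2x_T+\epsilon_{\cQ}$ and
$\|Q^\circ\|\le\|Q^\pi\|+\epsilon_{\cQ}$.
\end{proof}

\begin{remark}[Nonlinear targets]
Linearity of the Bellman target was used only to obtain
\eqref{eq:rfqe-compare} from a single sample. Consider a nonlinear target
bounded by $2B$ whose conditional mean is a $c$-contraction in $L^2(\mu)$,
such as $R+\gamma\max\{h(X'),U(X')\}$ with $|h|\le B$ in optimal stopping.
Suppose round $t$ evaluates $y_t$ on a fresh sample. Given the earlier rounds,
$y_t$ is then a fixed bounded function of the transition, so
\eqref{eq:basic-dev} applies to $f(X)y_t$. Theorem~\ref{thm:rfqe} follows for
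each fixed $T$, with $\delta/T$ in place of $\delta$ in $s_n$.
\end{remark}

\section{Proofs for fitted PBV}

Let $\sigma(f,g)$ and $\omega(f,g)$ be the symmetric and antisymmetric parts
of $\widehat a$, so that $\widehat a=\sigma+\omega$ and
$\|f\|_n^2=\sigma(f,f)$.

\subsection{Bound on the antisymmetric part}

\begin{lemma}[Empirical sector inequality]
\label{lem:sector}
On every sample, $|\omega(f,g)|\le c(1-c^2)^{-1/2}\|f\|_n\|g\|_n$.
\end{lemma}

\begin{proof}
For one transition, put $u=(f(X),\sqrt\alpha f(X'))$ and
$v=(g(X),\sqrt\alpha g(X'))$. The term in braces in \eqref{eq:ahat} has
symmetric part $k(u,v)=\frac12\{u_1v_1+u_2v_2-c(u_1v_2+u_2v_1)\}$ and
antisymmetric part $-\frac c2(u_1v_2-u_2v_1)$. The Gram determinant satisfies
\[
k(u,u)k(v,v)-k(u,v)^2=\tfrac14(1-c^2)(u_1v_2-u_2v_1)^2 ,
\]
which proves the inequality for this term. Sum with the weights
$\widehat w(X_i)/n$ and apply Cauchy--Schwarz. The initial-state terms are
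symmetric and only increase the seminorms.
\end{proof}

\subsection{Finite-sample oracle inequality}

\begin{proof}[Proof of Theorem~\ref{thm:fpbv}]
Work on the event of Lemma~\ref{lem:conc}.

\emph{Moments of the comparator.} Let $A=I-\gamma P_\pi$, with adjoints taken
in $L^2(\mu)$. As in \cite{vdLSK26},
$\|A^*f\|^2=2\cE(f)-\|f\|^2+\|\gamma P_\pi^*f\|^2\le2\cE(f)$. By
\eqref{eq:flow}, the population value of $\widehat M(f,Q^\circ)$ is
$\langle A^*f,Q^\circ-Q^\pi\rangle$, which is therefore at most
$\epsilon_{\cQ}\sqrt{2\cE(f)}$ in absolute value. Lemma~\ref{lem:conc} and
\eqref{eq:energy} then give, for all $f\in\cQ-Q^\circ$,
\begin{equation}
|\widehat M(f,Q^\circ)|\le z\|f\|_n+z^2,
\qquad z:=C\big(\epsilon_{\cQ}+\sqrt HBs_n\big).
\label{eq:comparator}
\end{equation}

\emph{Potential.} Let $E_t:=U_t-Q^\circ$ and $\ell:=\theta/(1-\theta)$, and
define
\[
\Phi_t:=\|E_t\|_n^2+\ell\|G_t\|_n^2-2\ell\,\omega(E_t,G_t).
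\]
Since $1-\theta\ge c^2$, we have $\ell c^2/(1-c^2)\le1-\kappa$. Applying
Lemma~\ref{lem:sector} and minimizing over $\|G_t\|_n$ gives
\begin{equation}
\Phi_t\ge\kappa\|E_t\|_n^2 .
\label{eq:phi-lower}
\end{equation}
Fix $t$ and write $E=E_{t-1}$, $G=G_{t-1}$, $\Delta=Q_t-Q^\circ$ and
$V=G+\Delta$. The update reads $E_t=(1-\theta)E+\theta V$ and
$G_t=(1-\theta)(V-E)$. Expanding,
\[
\|E_t\|_n^2+\ell\|G_t\|_n^2=(1-\theta)\|E\|_n^2+\theta\|V\|_n^2,
\qquad
\ell\,\omega(E_t,G_t)=\theta\,\omega(E,V).
\]
Hence
\begin{equation}
\Phi_t=(1-\theta)\Phi_{t-1}+\theta D,\qquad
D:=\|\Delta\|_n^2+2\sigma(G,\Delta)-2\omega(E,\Delta).
\label{eq:phi-step}
\end{equation}

\emph{Empirical comparison.} Using
$\widehat M(f,Q_t)=\widehat M(f,Q^\circ)+\widehat a(f,\Delta)$ in
\eqref{eq:fpbv-loss}, the loss at $Q_t$ minus the loss at $Q^\circ$ equals
\[
D+2\widehat M(\Delta,Q^\circ)+\tfrac{\kappa^2}2\big(\|\Delta-E\|_n^2-\|E\|_n^2\big).
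\]
This difference is nonpositive. Put $h=\|\Delta-E\|_n$ and $e=\|E\|_n$. By
\eqref{eq:comparator}, Young's inequality and \eqref{eq:phi-lower},
\[
D\le2z(h+e)+2z^2-\tfrac{\kappa^2}2h^2+\tfrac{\kappa^2}2e^2
\le\kappa^2e^2+5z^2/\kappa^2\le\kappa\Phi_{t-1}+5z^2/\kappa^2 .
\]
Since $1-\theta(1-\kappa)=c_\kappa^2$, iterating \eqref{eq:phi-step} gives
$\Phi_T\le c_\kappa^{2T}\|Q^\circ\|_n^2+10z^2/\kappa^2$.

\emph{Final fit.} By the definition of $\widehat Q_T$ and
\eqref{eq:phi-lower},
\[
\|\widehat Q_T-Q^\circ\|_n\le2\|E_T\|_n
\le2\kappa^{-1/2}c_\kappa^T\|Q^\circ\|_n+C\kappa^{-3/2}z .
\]
Lemma~\ref{lem:conc}(ii) and \eqref{eq:energy} give
$\|Q^\circ\|_n\le\sqrt{\cE(Q^\pi)}+\sqrt2\epsilon_{\cQ}+CBs_n$ and
\[
\|\widehat Q_T-Q^\pi\|\le\epsilon_{\cQ}
+\sqrt{2H}\big(\|\widehat Q_T-Q^\circ\|_n+CBs_n\big).
\]
Combining these three bounds proves the theorem.
\end{proof}

\section{Proofs of the lower bounds}

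We first analyze a Gaussian experiment and then realize it, up to a small
error in total variation, by a finite MDP. Auxiliary notation is local to
this appendix. Set
\[
q:=\frac{T}{T+1}\,q_\star,\qquad g_t:=q^{2t},\qquad
\tau^2:=\frac{(1-\gamma)g_T}{16T},
\]
and note that $q^T\ge q_\star^T/\mathrm e$. The two cases of the theorem use
the parameters
\[
(h,d):=
\begin{cases}
(\gamma/2,\ 0)&\text{in the supervised case},\\
(\gamma-1/(2\gamma),\ \gamma)&\text{in the unrestricted case}.
\end{cases}
\]

\subsection{The covariance of the decoys}

Define matrices $\Sigma^0$ and $\Sigma^1$, indexed by $\{0,\ldots,T\}$, as
follows. Put $\Sigma^0_{00}=1$ and $\Sigma^1_{00}=\gamma$. For
$0\le s<t\le T$, put
\begin{equation}
\Sigma^0_{tt}=g_t,\quad\Sigma^0_{st}=\Sigma^0_{ts}=\frac{g_t}2,\qquad
\Sigma^1_{tt}=dg_t,\quad\Sigma^1_{st}=hg_t,\quad\Sigma^1_{ts}=\frac{g_t}{2\gamma}.
\label{eq:cov}
\end{equation}

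\begin{lemma}[Positive definiteness]
\label{lem:psd}
In both cases,
$\Sigma:=\begin{pmatrix}\Sigma^0&\Sigma^1\\(\Sigma^1)^\top&\Sigma^0\end{pmatrix}
\succeq2\tau^2I$.
\end{lemma}

\begin{proof}
Divide entry $(s,t)$ of every block by $q^{s+t}$, and call the result
$\widetilde\Sigma(q)$. Its entries are constants times $q^{|s-t|}$. We first
show that $\widetilde\Sigma(q_\star)\succeq0$.

For $x,y\in\mathbb R^{T+1}$, let $u_s:=\sum_{t\ge s}q_\star^{t-s}x_t$ and
$u^+_s:=u_{s+1}$, with $u_{T+1}=0$. Define $v$ and $v^+$ from $y$ in the same
way. Then $x=u-q_\star u^+$ and $y=v-q_\star v^+$. The quadratic form of
$\widetilde\Sigma(q_\star)$ at $(x,y)$ is
\[
\mathcal F=x\cdot u+y\cdot v+2d\,x\cdot y+2(\gamma-d)x_0y_0
+2hq_\star\,x\cdot v^++(q_\star/\gamma)\,y\cdot u^+ .
\]

\emph{Supervised case.} Here $q_\star=\rho:=2\gamma/(1+\gamma^2)$.
Substituting for $x$ and $y$, and writing $|\cdot|$ for the Euclidean norm,
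\begin{align*}
(1+\gamma^2)(\mathcal F-2\gamma x_0y_0)
&=(1+\gamma^2)(|u|^2+|v|^2)+2(v-\gamma u)\cdot(u^+-\gamma v^+)-4\gamma\,u^+\cdot v^+\\
&=|v-\gamma u+u^+-\gamma v^+|^2+(u_0+\gamma v_0)^2 .
\end{align*}
Let $A_1$ be coordinate $0$ of the vector in the last line, and let
$A_2:=u_0+\gamma v_0$. With $\eta=(1-\gamma^2)/(1+\gamma^2)$, we have
$\eta^2+\rho^2=1$ and $\eta A_2-\rho A_1=x_0-\gamma y_0$. The last line is
therefore at least $(x_0-\gamma y_0)^2\ge\max\{0,-4\gamma x_0y_0\}$. Since
$\rho\ge\gamma$, it follows that
$\mathcal F\ge2\gamma x_0y_0+\max\{0,-2\rho x_0y_0\}\ge0$.

\emph{Unrestricted case.} Here $q_\star=\gamma$. Consider the inner product
\[
[(u,v),(u',v')]:=u\cdot u'+v\cdot v'+\gamma(u\cdot v'+v\cdot u').
\]
Substituting for $x$ and $y$ gives
\[
\mathcal F=[(u,v),(u,v)]-[(u^+,v^+),(-v,u+2\gamma v)].
\]
The map $(u,v)\mapsto(-v,u+2\gamma v)$ preserves the associated norm, and the
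shift does not increase it. Thus $\mathcal F\ge0$ by Cauchy--Schwarz.

\emph{Strictness.} With $k=T/(T+1)$, the matrix $\widetilde\Sigma(q)$ is
obtained by multiplying each block of $\widetilde\Sigma(q_\star)$ entrywise by
$(k^{|s-t|})$. This Toeplitz matrix has symbol at least
$(1-k)/(1+k)=1/(2T+1)$. By the Schur product theorem, $\widetilde\Sigma(q)$
dominates $1/(2T+1)$ times the matrix that keeps only the entries with $s=t$
in each block. The eigenvalues of that matrix are at least $1-\gamma$. Hence
$\Sigma\succeq(1-\gamma)g_TI/(2T+1)\succeq2\tau^2I$.
\end{proof}

Subtract $\tau^2$ from each diagonal entry of $\Sigma$ with index $t\ge1$, in
both diagonal blocks. Let
$(\zeta,\zeta')\in\mathbb R^{T+1}\times\mathbb R^{T+1}$ be centered Gaussian
with the resulting covariance. This covariance dominates $\tau^2I$, and
$\zeta$ and $\zeta'$ have the same law. The conditional covariance $\Xi$ of
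$\zeta'$ given $\zeta$ also dominates $\tau^2I$. Define
\[
e(\zeta,\zeta'):=b^\top\Xi^{-1}(\zeta'-\E[\zeta'\mid\zeta]),\qquad
b_0:=0,\quad b_t:=(h-\gamma/2)g_t\quad(t\ge1).
\]
Then $e$ is independent of $\zeta$, $\Cov(\zeta_t',e)=b_t$, and
$\operatorname{Var}e\le T/\tau^2$ because $|b_t|\le1$. In the supervised case,
$e=0$.

\subsection{Large clouds win against every loss}

Equality in law does not by itself make a decoy beat the truth. We therefore
surround each decoy with a cloud of perturbed copies, and make earlier clouds
much larger than later ones. Let $\Psi(x)$ be the probability that a standard
normal variable exceeds $x$, and set
\[
\Lambda^2:=4\tau^{-2}\log(1200LT^2),\qquad
K_t:=\big\lfloor1/\Psi\{4\Lambda(T+1-t)\}\big\rfloor .
\]

\begin{lemma}[Cloud comparison]
\label{lem:cloud}
Fix $1\le t\le T$. Let $Z_t,\ldots,Z_T$ be arbitrarily dependent random
vectors in a Euclidean space, all with the same Gaussian law, whose
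covariance is at most $2I$. Let the $\xi_{u,k}$ be independent standard
Gaussian vectors, independent of $(Z_t,\ldots,Z_T)$. Let $Y$ be any random
vector with the law of $Z_t+\tau\xi_{t,1}$. For every measurable real-valued
$S$, with probability at least $1-1/(200LT)$,
\[
\min_{k\le K_t}S(Z_t+\tau\xi_{t,k})\le
\min\Big\{S(Y),\ \min_{u>t,\,k\le K_u}S(Z_u+\tau\xi_{u,k})\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be standard Gaussian and put $p:=\exp(-\Lambda^2\tau^2/4)$. We use
three facts.
\begin{enumerate}[label=(\alph*)]
\item If $\Pr(Z_t\in A)\ge1/2$, then $Z_t$ is at distance less than
$\Lambda\tau$ from $A$ with probability at least $1-p$. This is Gaussian
isoperimetry \cite{Bor75}.
\item If $\Pr(z+\tau\xi\in A)=\Psi(x)$ and $|z-z'|\le\Lambda\tau$, then
$\Psi(x+\Lambda)\le\Pr(z'+\tau\xi\in A)\le\Psi(x-\Lambda)$. This follows from
the Neyman--Pearson lemma.
\item For $x\ge0$, $\Psi(x+\Lambda)\le\exp(-\Lambda^2/2)\Psi(x)\le p\Psi(x)$.
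\end{enumerate}
Put $y:=4\Lambda(T-t)$ and
$s(z):=\inf\{s:\Pr(S(z+\tau\xi)\le s)\ge\Psi(y+2\Lambda)\}$. Let $s_\star$ be a
median of $s(Z_t)$. The sets $A^-:=\{z:s(z)\le s_\star\}$ and
$A^+:=\{z:s(z)\ge s_\star\}$ each have probability at least $1/2$. By the
definition of $s(z)$ and fact (b),
\begin{align*}
\Pr\{S(z+\tau\xi)\le s_\star\}&\ge\Psi(y+3\Lambda)
&&\text{if }\operatorname{dist}(z,A^-)<\Lambda\tau,\\
\Pr\{S(z+\tau\xi)<s_\star\}&\le\Psi(y+\Lambda)
&&\text{if }\operatorname{dist}(z,A^+)<\Lambda\tau .
\end{align*}
Since $K_t\ge1/\{2\Psi(y+4\Lambda)\}$, fact (c) gives
$K_t\Psi(y+3\Lambda)\ge1/(2p)$. By fact (a), cloud $t$ has no member with loss
at most $s_\star$ with probability at most $p+\exp\{-1/(2p)\}\le3p$.

For $u>t$ we have $K_u\le1/\Psi(y)$. By (a), (c) and a union bound, cloud $u$
has a member with loss below $s_\star$ with probability at most $2p$. In the
same way, $\Pr\{S(Y)<s_\star\}\le2p$. The total is at most
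$3(T+1)p\le1/(200LT)$.
\end{proof}

\subsection{The Gaussian experiment}

Let $\cX=\cX_0\cup\cX_1$, where each half has $N$ states, and let $\nu$ be
uniform on $\cX$. All limits below are as $N\to\infty$, with $\gamma,T,L,n$
fixed, and are uniform over procedures.

Draw $(X_i,X_i')_{i\le n}$ uniformly among the sequences in which all $2n$
states are distinct and each pair has one state in each half. Let the
$(\zeta(X_i),\zeta(X_i'))$ be independent copies of $(\zeta,\zeta')$, and give
every other state an independent copy of $\zeta$. Define functions on $\cX$
and rewards by
\[
Y:=-\zeta_0,\qquad Z_t:=Y+\zeta_t\quad(1\le t\le T),\qquad
R_i:=Y(X_i)-\gamma Y(X_i')+e\{\zeta(X_i),\zeta(X_i')\}.
\]
Let the $\xi_{t,k}$ be independent standard Gaussian vectors in
$\mathbb R^{\cX}$, independent of everything else. In the unrestricted case,
cloud $t$ consists of the functions $Z_t+\tau\xi_{t,k}$ with $k\le K_t$. In
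the supervised case, it consists of the $K_t^2$ functions that agree with one
of these on $\cX_0$ and with one of these on $\cX_1$. The class lists clouds
$1,\ldots,T$ in order, followed by $Y$.

\begin{lemma}[Error in the Gaussian experiment]
\label{lem:gauss}
The output of every $T$-round procedure of the corresponding type satisfies
$\|\widehat Q-Y\|_{2,\nu}\ge0.705\,q^T$ with probability at least $0.99-o(1)$.
\end{lemma}

\begin{proof}
Condition on the sampled states and on the procedure's private randomness.
The remaining variables are jointly Gaussian and centered. They are
independent across blocks, where a block is a sampled pair or an unsampled
state. Let $\mathcal G_t$ be generated by the rewards and by all $Z_s$ and
$\xi_{s,k}$ with $s\le t$.

\emph{Matching of conditional laws.} Fix $u\ge t$ and let
$D:=\zeta_u+\tau\xi_{u,1}$, so that $Z_u+\tau\xi_{u,1}=Y+D$. For $1\le s<u$, the
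covariances between $D$ and $Z_s=\zeta_s-\zeta_0$ within a block are
\[
\Sigma^0_{us}-\Sigma^0_{u0},\qquad\Sigma^1_{us}-\Sigma^1_{u0},\qquad
\Sigma^1_{su}-\Sigma^1_{0u}.
\]
All three vanish by \eqref{eq:cov}. Moreover,
\[
\Cov\{D(X_i),R_i\}=-\Sigma^0_{u0}+\gamma\Sigma^1_{u0}=0,\qquad
\Cov\{D(X_i'),R_i\}=-\Sigma^1_{0u}+\gamma\Sigma^0_{0u}+b_u=0 .
\]
Thus $Y$ and $Y+D$ have the same covariances with the generators of
$\mathcal G_{t-1}$. At each state, both have variance $1$, since
$\Sigma^0_{uu}=2\Sigma^0_{0u}$. Across a sampled pair, $Y$ has covariance
$\gamma$, while $Y+D$ has covariance $\gamma+\{d-h-1/(2\gamma)\}g_u$.

In the unrestricted case these covariances agree, so $Y$ and $Y+D$ have the
same law given $\mathcal G_{t-1}$. In the supervised case, the same
conclusion holds for their restrictions to either half, because a half
contains at most one state of each block. The $\xi_{u,k}$ with $u\ge t$ are
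independent of $\mathcal G_{t-1}$ and the $Z$'s. Consequently
$Z_t,\ldots,Z_T$, or their restrictions to a half, share one conditional
Gaussian law. Its covariance is at most $2I$, since blocks have at most two
states and variances are at most $1$.

\emph{One cloud per round.} Consider the modified run in which the fits of
round $t$ range only over clouds $1,\ldots,t$. Its losses in round $t$ are
$\mathcal G_{t-1}$-measurable. Apply Lemma~\ref{lem:cloud} to each of them,
conditionally on $\mathcal G_{t-1}$. A supervised loss is the sum of a loss
on $\cX_0$ and a loss on $\cX_1$. In that case, apply the lemma to each
summand, and combine the two minimizers using the product form of the cloud.

There are at most $2LT$ applications. With probability at least $0.99$, for
every loss of every round $t$, some member of cloud $t$ is at least as good as
all later members of the class. Because ties are resolved by order, the
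actual and modified runs then coincide.

\emph{Remaining uncertainty.} The output of the modified run is
$\mathcal G_T$-measurable. Given $\mathcal G_T$, the values of $Y$ at the
$2N-2n$ unsampled states are independent Gaussians with variance
\[
\operatorname{Var}(\zeta_0\mid\zeta_1-\zeta_0,\ldots,\zeta_T-\zeta_0)
=\min_{x_0+\cdots+x_T=1}x^\top\Cov(\zeta)\,x .
\]
We have $\Sigma^0=\frac12(g_{s\vee t})+\frac12\operatorname{diag}(g_t)$ and
$\tau^2\le g_T/2$. Since $g_t$ is decreasing,
$\Cov(\zeta)\succeq\frac12(g_{s\vee t})\succeq\frac12g_T\mathbf1\mathbf1^\top$.
The variance is therefore at least $g_T/2$. A noncentral chi-squared variable
stochastically dominates the central one, so the squared error is at least
$\{1-o(1)\}g_T/2$ with probability $1-o(1)$. Finally, $0.705<1/\sqrt2$.
\end{proof}

\subsection{Realization by a finite MDP}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random single-action MDP on $\cX$. Draw the $\zeta(x)$
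independently from the law of $\zeta$. Define $Y$, $Z_t$ and the clouds as
above.

\emph{Transitions.} Let $k$ be the density of $(\zeta,\zeta')$ with respect
to the product of its marginals. Put $F(x,y):=k\{\zeta(x),\zeta(y)\}/(2N^2)$
when $x$ and $y$ lie in different halves, and $F(x,y):=0$ otherwise. The
expected total mass of $F$ is $1$. Let $r_x$ and $c_y$ be $2N$ times its row
and column sums. The law of large numbers, applied given $\zeta(x)$ or
$\zeta(y)$, and bounded convergence give $\E|r_x-1|\to0$ and $\E|c_y-1|\to0$.

We round $F$ to have exactly uniform marginals, as in \cite{AWR17}. The
matrix $\widetilde F(x,y):=F(x,y)/\max\{1,r_x,c_y\}$ has row and column sums at
most $1/(2N)$. The mass removed is at most
$(2N)^{-1}\{\sum_x(r_x-1)_++\sum_y(c_y-1)_+\}$. Let $u$ and $v$ be the vectors
of row and column deficits, and set
$\Gamma:=\widetilde F+uv^\top/\sum_xu_x$, omitting the last term if $u=0$. Then
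$\Gamma$ has uniform marginals and $\E\|\Gamma-F\|_1\to0$. Let the transition
matrix be $P:=2N\Gamma$, so that $\nu$ is stationary.

\emph{Rewards.} Let $B_0:=\tau^{-1}\sqrt{2T\log(600n)}$, and let a bar denote
clipping to $[-B_0,B_0]$. Write $\bar e(x,y)$ for the clipped value of
$e\{\zeta(x),\zeta(y)\}$, and put $m_x:=\sum_yP(x,y)\bar e(x,y)$. On a
transition from $x$ to $y$, the reward is
\[
\bar Y(x)-\gamma\bar Y(y)+
\begin{cases}
\bar e(x,y)&\text{with probability }B_0/(B_0+|m_x|),\\
-B_0\operatorname{sign}(m_x)&\text{otherwise}.
\end{cases}
\]
The last term has mean zero given $x$, so $Q^\pi=\bar Y$ exactly. Let $\cQ$
consist of the clipped members of the Gaussian class, in the same order. Then
$Q^\pi\in\cQ$, and all rewards and members of $\cQ$ are bounded by $3B_0$.

Under the Gaussian law, $e$ is symmetric and independent of $\zeta$, so
$\E[\bar e\mid\zeta]=0$. Therefore, for any state $x$,
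\[
\E\frac1{2N}\sum_{x'}|m_{x'}|\le B_0\E\|\Gamma-F\|_1
+\E\Big|\frac1N\sum_yk\{\zeta(x),\zeta(y)\}\bar e(x,y)\Big|\longrightarrow0,
\]
where $y$ ranges over the half opposite to $x$. The second branch of the
reward thus occurs in the sample with probability $o(1)$.

\emph{Comparison of experiments.} Consider the joint law of the $\zeta(x)$
and the $n$ sampled pairs. Take densities with respect to the product law of
the $\zeta(x)$ times counting measure. In the MDP, the density is
$\prod_i\Gamma(x_i,x_i')$. In the Gaussian experiment, it is at least
$\prod_iF(x_i,x_i')$ on sequences of distinct states, since there are at most
$(2N^2)^n$ admissible sequences. In the MDP, two different transitions share
a state with probability at most $n^2/N$. The minimum of the two densities
therefore has integral at least
\[
\E\big[(1-\|\Gamma-F\|_1)_+^n\big]-n^2/N\longrightarrow1 .
\]
In the Gaussian experiment, one of the $3n$ values of $Y$ and $e$ that enter
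the rewards exceeds $B_0$ in absolute value with probability at most $0.01$.
We can thus couple the two experiments so that the functions $\zeta$ and
$\xi_{t,k}$ and the entire data set agree with probability at least
$0.99-o(1)$.

\emph{Conclusion.} A procedure run on $\cQ$ is also a procedure on the
unclipped class, which composes its losses and answers with clipping. This
preserves supervised losses. By Lemma~\ref{lem:gauss},
$\|\widehat Q-Y\|\ge0.705q^T$ with probability at least $0.98-o(1)$. Since
$|y-\bar y|\le y^2/(4B_0)$, we have
$\E\{Y(x)-\bar Y(x)\}^2\le3/(16B_0^2)\le\tau^2/64\le g_T/1024$. Hence
$\|Y-\bar Y\|\le q^T/30$ with probability $1-o(1)$. On both events,
$\|\widehat Q-Q^\pi\|\ge0.67q^T$.

It remains to normalize. By stationarity,
\[
\cE(Q^\pi)=\sum_{x,y}\Gamma(x,y)\Big[(1-\gamma)\bar Y(x)^2
+\tfrac\gamma2\{\bar Y(x)-\bar Y(y)\}^2\Big].
\]
Replace $\Gamma$ by $F$ and apply the law of large numbers in $y$ and then in
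$x$. The sum converges in probability to its Gaussian expectation. Clipping
does not increase either term, so the limit is at most $1-\gamma^2$. Now
divide all rewards and functions by $\sqrt2$, noting that both types of
procedure are closed under rescaling. Then $H\cE(Q^\pi)\le1$ with probability
$1-o(1)$, and the error is at least
$0.67q_\star^T/(\sqrt2\,\mathrm e)>q_\star^T/6$.

For large $N$, the instance is standard and the error bound holds with joint
probability above $0.97$. Averaging over the instance yields a fixed standard
instance on which the bound holds with probability at least $0.97$. The size
bounds follow from $\log|\cQ|\le CT^2\Lambda^2$, $B\le3B_0$ and
$\tau^{-2}\le CHTq_\star^{-2T}$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For large $n$, the instances of Theorem~\ref{thm:lower} satisfy $|\cQ|\le n$
and $B\le\log n$. Hence $e_T\ge q_\star^T/6$.

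For the upper bounds, take $\widehat w\equiv1$, $Q^\circ=Q^\pi$ and
$\delta=1/2$. Then $c=\gamma$, and $Bs_n\to0$ uniformly over the instances.
Theorem~\ref{thm:rfqe} gives $e_T^{\mathrm{sup}}\le\sqrt2\rho_\kappa^T$, and
Theorem~\ref{thm:fpbv} gives
$e_{T+1}^{\mathrm{all}}\le3\kappa^{-1/2}c_\kappa^T$, for every
$\kappa\in(0,1/2]$. Let $\kappa\to0$ in the first bound. In the second, take
roots, let $T\to\infty$, and then let $\kappa\to0$. This proves the displayed
claims.

For $\gamma\ge1/2$, we have $\log\{1/\rho(\gamma)\}\asymp H^{-2}$ and
$\log(1/\gamma)\asymp\log(1/c_{1/2})\asymp H^{-1}$. For $\varepsilon\le1/12$,
we have $\log\{1/(6\varepsilon)\}\asymp\log(1/\varepsilon)$. The two counts
follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trajectory}]
We stretch each transition over $m$ steps, in the spirit of the reduction to
trajectory data in \cite{JRSW24}. Start from an instance of the construction
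above with discount $\gamma^m$, sample size $n+1$ and true value function
$Q_0$.

The new states are the pairs $(x,j)\in\cX\times\{0,\ldots,m-1\}$, and the
actions are \emph{go} and \emph{reset}. For $j>0$, go moves to $(x,j-1)$ with
zero reward. For $j=0$, go draws a reward and a successor $x'$ from the
original MDP and moves to $(x',m-1)$. Reset moves to a uniform state with
zero reward. The target policy always plays go.

Both actions preserve the uniform distribution on states. So we may take
$\nu$ uniform, $\alpha=1$ and $w=2\cdot1\{A=\text{go}\}$. For centered $f$, the
function $P_bf$ vanishes at reset pairs, so
$\|P_bf\|_{2,\nu}^2\le\frac12\|f\|_{2,\nu}^2$ and $g_b\ge1/4$.

Extend each original function $Q$ by the value $\gamma^jQ(x)$ at
$((x,j),\text{go})$ and by zero at reset pairs. The extension of $Q_0$ equals
$Q^\pi$ $\mu$-almost everywhere. Also
$\cE(Q^\pi)=\langle Q^\pi,r\rangle\le(1-\gamma^m)/m\le1-\gamma$. A supervised
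loss on the extensions is a supervised loss on the original functions.

The resets divide the trajectory into at most $n+1$ runs, each starting at an
independent uniform state. A run uses two original transitions only if it
contains $m+1$ consecutive go actions. This happens anywhere in the
trajectory with probability at most $n2^{-m-1}\le1/32$. Outside this event,
the trajectory can be simulated from $n+1$ independent original transitions.

Any procedure for the new MDP thus defines one for the original MDP, with
output $\widehat Q_0(x):=m^{-1}\sum_j\gamma^{-j}\widehat Q((x,j),\text{go})$.
By Jensen's inequality,
$\|\widehat Q-Q^\pi\|\ge\gamma^m\|\widehat Q_0-Q_0\|$, where the second norm is
under the uniform distribution on $\cX$. Theorem~\ref{thm:lower} gives the
claim with probability at least $0.97-1/32>0.9$.
\end{proof}

\end{document}
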